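# Newton's method under semismoothness along rays

Claude

*Autonomous unpublished manuscript*

Qi and Sun proved that Newton's method converges locally and superlinearly to a semismooth root with nonsingular generalized Jacobians. We study what is left of this theorem when the limit defining semismoothness is required only along each ray. We construct such an equation on a disc in the plane, strongly monotone and $C^\infty$ away from its root, for which Newton's method fails to converge from every starting point other than the root. If the raywise condition and nonsingularity hold everywhere and the right-hand side varies, the roots at which local convergence fails lie on countably many Lipschitz hypersurfaces. For $n\ge2$ they can have positive $(n-1)$-dimensional measure, even for the gradient of a strongly convex function. If the raywise condition holds with a known order $p\in(0,1]$ at a root with nonsingular generalized Jacobians, a deterministic shifted Newton method converges locally with order $1+p$.

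*Key words:* Newton's method, generalized Jacobian, weak semismoothness, counterexample, Baire category.

## 1. Introduction

Let $F:\mathbb R^n\to\mathbb R^n$ be locally Lipschitzian, with Clarke generalized Jacobian $\partial F$ [3]. The nonsmooth Newton iteration for $F(x)=0$ is

$$x^{k+1}=x^k-V_k^{-1}F(x^k),\qquad V_k\in\partial F(x^k). \tag{1.1}$$

Call a point $x$ *regular* if every matrix in $\partial F(x)$ is nonsingular. Extending a notion of Mifflin [7], Qi and Sun [9] call $F$ *semismooth* at $x$ if

$$\lim_{\substack{V\in\partial F(x+th')\\ h'\to h,\ t\downarrow0}}Vh' \tag{1.2}$$

exists for every $h$. Their Theorem 3.2 and its proof show that (1.1) converges superlinearly from all points near a regular semismooth root. The order is $1+p$ under $p$-order semismoothness.

Before introducing (1.2), they consider the weaker requirement [9, (2.3)] that

$$\lim_{\substack{V\in\partial F(x+th)\\ t\downarrow0}}Vh \tag{1.3}$$

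exist for every $h$. This property is known as *weak semismoothness*, and it is a standard hypothesis for bundle methods [10]. By [9, Theorem 2.3], semismoothness amounts to uniformity of (1.3) over unit vectors $h$. We ask how much of the convergence theorem depends on this uniformity.

One might expect little to be lost. Under (1.3), the points at which a Newton step fails to reduce the error by a prescribed factor have density zero at a regular root, and each ray eventually avoids them. Kummer's divergence example [6] does not decide the question. It is one-dimensional, and in one dimension (1.2) and (1.3) coincide.

Section 2 shows that raywise estimates are automatically uniform on some open cone. It follows that a weakly semismooth function has a single-valued generalized Jacobian outside countably many Lipschitz hypersurfaces.

Section 3 contains the main example. For each $\lambda\in(0,1]$ we construct a strongly monotone, weakly semismooth map on a disc in $\mathbb R^2$ that is $C^\infty$ except at its root $0$. From *every* nonzero starting point in the disc, the Newton iterates stay nonzero and satisfy $\|x^{k+1}\|=\lambda\|x^k\|$ for all but at most two $k$. For $\lambda=1$, none of these sequences converges to the root.

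In Section 4 we let the root vary, for maps that are regular and weakly semismooth everywhere. Local convergence can fail only on countably many Lipschitz hypersurfaces. For $n\ge2$, a compact subset of the unit sphere is the failure set of such a map if and only if it is nowhere dense in the sphere. Thus the dimension $n-1$ is sharp.

In Section 5 we recover order $1+p$ at a regular root from a raywise condition of known order $p\in(0,1]$, by moving the point at which the Newton step is taken.

## 2. Weakly semismooth functions of several variables

Let $F:\mathbb R^n\to\mathbb R^m$ be locally Lipschitzian. The notions below are local, so we also use them on open subsets. Norms are Euclidean, and $S$ is the unit sphere. The set $\partial F(y)$ is the convex hull of the limits of $F'(y_i)$ along points of differentiability $y_i\to y$. The mean value inclusion [3, Proposition 2.6.5] states that

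$$F(y)-F(x)\in\operatorname{co}\partial F([x,y])(y-x). \tag{2.1}$$

Together with upper semicontinuity of $\partial F$, it gives $\frac{d}{dt}F(x+th)\in\partial F(x+th)h$ wherever this derivative exists.

If $F$ is weakly semismooth at $x$, the limit (1.3) is the directional derivative $F'(x;h)$ [9, Proposition 2.1]. For $0<p\le1$, we call $F$ *weakly $p$-order semismooth* at $x$ if in addition, for every $h$,

$$\max_{V\in\partial F(x+th)}\|Vh-F'(x;h)\|=O(t^p)\qquad(t\downarrow0).$$

The constant may depend on $h$. Put

$$\Delta(x,y)=\max_{V\in\partial F(y)}\|F(y)-F(x)-V(y-x)\|.$$

When $m=n$ and $F(x)=0$, a Newton step from $y$ has error at most $\|V^{-1}\|\Delta(x,y)$.

**Lemma 2.1.** *If $F$ is weakly semismooth at $x$, then $\Delta(x,x+th)=o(t)$ for every $h$. It is weakly $p$-order semismooth at $x$ if and only if $\Delta(x,x+th)=O(t^{1+p})$ for every $h$.*

**Proof.** Let $q(t,h)=(F(x+th)-F(x))/t$. Then $\Delta(x,x+th)=t\max_V\|Vh-q(t,h)\|$, and

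$$\|\partial_tq(t,h)\|\le t^{-2}\Delta(x,x+th)\quad\text{for almost every }t>0. \tag{2.2}$$

The vector $q(t,h)$ is the mean of $\frac d{d\tau}F(x+\tau h)$ over $[0,t]$. If $Vh$ tends to a limit with error $o(1)$ or $O(t^p)$, then $q$ tends to the same limit with the same error. This gives both bounds on $\Delta$.

Conversely, if $\Delta=O(t^{1+p})$, integrating (2.2) shows that $q$ tends to a limit with error $O(t^p)$. Hence so does $Vh$. □

**Lemma 2.2.** *Let $\omega_1,\omega_2,\ldots$ be continuous functions on $(0,\infty)$. Suppose that for each $h\in S$ there is a $j$ such that*

$$\Delta(x,x+th)\le\omega_j(t)\qquad(0<t<1/j). \tag{2.3}$$

*Then every nonempty open subset of $S$ contains a nonempty open set on which (2.3) holds with a single $j$.*

**Proof.** Let $E_j$ consist of the $h\in S$ such that

$$\|q(t,h)-q(s,h)\|\le\int_s^t\tau^{-2}\omega_j(\tau)\,d\tau\qquad(0<s<t<1/j).$$

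These sets are closed, and they cover $S$ by (2.2). By Baire's theorem, some $E_j$ contains a nonempty open subset $O$ of the given set.

Suppose $F$ is differentiable at $y=x+th$, where $h\in O$ and $0<t<1/j$. Then

$$\|F(y)-F(x)-F'(y)(y-x)\|=t^2\|\partial_tq(t,h)\|\le\omega_j(t).$$

The points $x+th$ with $h\in O$ and $0<t<1/j$ form an open set. Taking limits and convex combinations gives (2.3) throughout it. □

A *Lipschitz hypersurface* is the graph of a Lipschitz function of $n-1$ variables in some orthonormal coordinates.

**Theorem 2.3.** *The set of points $x$ at which $F$ is weakly semismooth and $\partial F(x)$ is not a singleton is covered by countably many Lipschitz hypersurfaces.*

**Proof.** Fix a countable base of nonempty open subsets of $S$. For $O$ in this base, rational $\varepsilon>0$ and $j\in\mathbb N$, let $Z(O,\varepsilon,j)$ consist of the $x$ such that

$$\operatorname{diam}(\partial F(x)h)>2\varepsilon,\qquad \Delta(x,x+th)\le\varepsilon t\qquad(h\in O,\ 0<t<1/j).$$

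Every point in the statement belongs to one of these sets. Indeed, the first inequality holds on a nonempty open set of directions for some $\varepsilon$. Lemmas 2.1 and 2.2, with $\omega_j(t)=\varepsilon t$, give the second on a smaller open set.

Suppose $x$ and $y=x+th$ both belong to $Z(O,\varepsilon,j)$, with $h\in O$ and $0<t<1/j$. Then

$$2\varepsilon<\operatorname{diam}(\partial F(y)h)\le2\Delta(x,y)/t\le2\varepsilon,$$

which is impossible.

Split $Z(O,\varepsilon,j)$ into countably many pieces of diameter less than $1/j$, and fix $h_0\in O$. No chord of a piece has direction in $O\cup(-O)$. Each piece is therefore the graph of a Lipschitz function on a subset of $h_0^\perp$. This function has a Lipschitz extension to $h_0^\perp$. □

Strict differentiability almost everywhere is known for semismooth functionals; see Borwein and Moors [1]. The argument with forbidden chord directions is classical, and was used for monotone operators by Zajíček [13]. Theorem 2.3 also parallels Slobodnik's theorem [11] on the discontinuities of a function that is continuous on every line.

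## 3. An equation with no good starting point

We first prescribe the Newton map $N$, and then find $F$ from

$$F'(x)(x-N(x))=F(x). \tag{3.1}$$

This uses the familiar fact that $F$ changes exponentially along the Newton flow; see [12]. In one variable it is a standard source of examples, as in [14, Appendix D.3].

The map $N$ will have an invariant curve on which the error changes by the factor $\lambda$. Near the origin, each ray will miss this curve. The curve zigzags rapidly, and this is what keeps $F'$ under control.

Identify $\mathbb R^2$ with $\mathbb C$, and write $x=re^{i\theta}$ and $\rho=\log r$. Fix $\lambda\in(0,1]$. We work in $0<r\le r_0$, where $r_0$ is sufficiently small. Constants in $O(\cdot)$ may depend on $\lambda$ but not on $r_0$. A dot denotes $d/d\rho$.

Let

$$c_0(r)=r\bigl(1+\operatorname{dist}(r^{-3/2},2\mathbb Z)\bigr).$$

This function has corners at $r_j=j^{-2/3}$, $j\ge1$. Its value there is $r_j$ for even $j$ and $2r_j$ for odd $j$. Between corners, $\dot c_0=c_0\pm\frac32r^{-1/2}$. Round the corners inside the intervals

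$$J_j=\{\rho:|\rho-\log r_j|\le r_j^4\}$$

to obtain a $C^\infty$ function $c$ with $\dot c=O(r^{-1/2})$. Then $r/2\le c\le3r$, and

$$c=c_0(r_j)+O(r^{7/2})\ \text{ on }J_j,\qquad |\dot c|\ge r^{-1/2},\quad \ddot c=O(r^{-1/2})\ \text{ off }\bigcup_jJ_j. \tag{3.2}$$

Put $\gamma(r)=re^{ic(r)}$ and $\Gamma=\{\pm\gamma(r):0<r\le r_0\}$. Note that $\gamma'(r)=O(r^{-1/2})$.

Choose a nondecreasing $C^\infty$ function $\zeta$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Put

$$\chi(s)=\bigl(\zeta(s+2)\zeta(1-s)\bigr)^2,\qquad b(r)=e^{-1/r}.$$

Thus $\chi=1$ on $[-1,0]$, $\chi=0$ outside $(-2,1)$, and $\chi'=O(\sqrt\chi)$. Define

$$R(r,s)=\lambda r\chi(s)+b(r)(1-\chi(s)),\qquad \Phi(r,s)=(\pi-3r^3)\zeta(s+3)+3r^3\zeta(s+1).$$

Write $x=\pm\gamma(r)e^{i\varphi}$ with $|\varphi|\le\pi/2$, and let $s=\varphi/r^3$. With the same sign, set

$$N(x)=\pm\gamma(R(r,s))\,e^{i\Phi(r,s)}. \tag{3.3}$$

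We call $\{|s|\le3\}$ the *layer*. For $s\ge3$ we have $N(x)=\mp\gamma(b(r))$, and for $s\le-3$ we have $N(x)=\pm\gamma(b(r))$. The two descriptions therefore agree where $|\varphi|=\pi/2$, and $N$ is $C^\infty$ on the punctured disc.

**Lemma 3.2.** *For $0<|x|\le r_0$ we have $0<|N(x)|\le\lambda|x|$. Every orbit $x^{k+1}=N(x^k)$ satisfies $|x^{k+1}|=\lambda|x^k|$ for all but at most two $k$.*

**Proof.** The first assertion follows from $0<b(r)\le R\le\lambda r$. Taking $s=0$ gives $N(\pm\gamma(r))=\mp\gamma(\lambda r)$. Hence $\Gamma$ is invariant, and the ratio of successive norms on it is $\lambda$. Let

$$T=\{\pm\gamma(r)e^{i\psi}:0<r\le r_0,\ 0\le\psi\le\pi-3r^3\}.$$

Points of $T$ have $s\ge0$ or $s\le-3$, so that $\Phi=\pi$ or $\Phi=0$. Thus $N(T)\subset\Gamma\subset T$.

Suppose $|N(x)|\ne\lambda|x|$. Then $s\notin[-1,0]$. If $s>0$, then $N(x)\in\Gamma$. If $s<-1$, then $0\le\Phi\le\pi-3r^3\le\pi-3R^3$, so $N(x)\in T$. The first exceptional step therefore ends in $T$, and the next step ends in $\Gamma$. □

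To solve (3.1), put

$$\nu=\frac{N(x)}x,\qquad g=g_1+ig_2=\frac{\nu}{1-\operatorname{Re}\nu}.$$

We regard $g$ as a function of $(\rho,\theta)$. It has period $\pi$ in $\theta$.

**Lemma 3.3.** *The function $g$ is $C^\infty$ and has the following properties.*

(i) *Everywhere, $-\lambda/(1+\lambda)\le g_1\le O(r^4)$ and $g_2=O(r)$.*

(ii) *For $|s|\ge3$, both $g$ and $\partial_\theta g$ are $O(r^4)$.*

(iii) *In the layer, $\partial_\theta g=O(r^{-7/2})$ and $\partial_\theta g_1=O(r^{-3})$. The derivative of $g$ with respect to $\rho$ at fixed $s$ is $O(r^{-1/2})$ there.*

**Proof.** For $|s|\ge3$ we have $|\nu|=|\partial_\theta\nu|=b/r$. In the layer,

$$\nu=(R/r)e^{iA},\qquad A=\Phi+c(R)-c(r)-r^3s.$$

Here $A=\pi+O(r)$ if $s\ge-2$, and $R=b$ if $s\le-2$. Thus $-\lambda\le\operatorname{Re}\nu\le b/r$ and $\operatorname{Im}\nu=O(r)$ everywhere. This proves smoothness, (i) and (ii).

For (iii), use $(\rho,s)$ as coordinates in the layer. Since $\lambda r\chi\le R$,

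$$|R_\rho|\le R+b/r,\qquad R_s=O(r\sqrt\chi)=O(\sqrt{rR}).$$

Since $\gamma'(R)=O(R^{-1/2})$ and $b\le R\le r$, both partial derivatives of $N$ are $O(r^{1/2})$. The same holds for $x=\pm\gamma(r)e^{ir^3s}$. Hence $\nu_\rho$ and $\nu_s$ are $O(r^{-1/2})$. Moreover,

$$\operatorname{Re}\nu_s=(R_s/r)\cos A-|\nu|A_s\sin A,\qquad |\nu A_s|\le|\nu_s|.$$

For $s\ge-2$ we have $\sin A=O(r)$, and for $s\le-2$ we have $\nu_s=O(b/r)$. Therefore $\operatorname{Re}\nu_s=O(1)$. Now (iii) follows, because $\partial_\theta=r^{-3}\partial_s$ and $g_1$ depends only on $\operatorname{Re}\nu$. □

Let $\rho_0=\log r_0$. Define $U$ for $\rho\le\rho_0$ by

$$U_\rho-g_2U_\theta=g,\qquad U(\rho_0,\theta)=0. \tag{3.4}$$

Explicitly, the characteristics $\vartheta(\rho,\alpha)$ solve $\dot\vartheta=-g_2(\rho,\vartheta)$ with $\vartheta(\rho_0,\alpha)=\alpha$, and

$$U(\rho,\vartheta(\rho,\alpha))=\int_{\rho_0}^{\rho}g(\sigma,\vartheta(\sigma,\alpha))\,d\sigma. \tag{3.5}$$

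As $g$ is smooth, bounded and periodic, $\alpha\mapsto\vartheta(\rho,\alpha)$ is a diffeomorphism of $\mathbb R$. So $U$ is $C^\infty$ and has period $\pi$ in $\theta$.

The next lemma is the main estimate. Although $\partial_\theta g$ is large, its contributions nearly cancel each time a characteristic crosses the layer.

**Lemma 3.4.** *Uniformly in $\rho\le\rho_0$ and $\theta$, we have $U=O(r_0^2)$ and $U_\theta=O(r_0^{1/2})$.*

**Proof.** Fix a characteristic, and take all integrals along it. Let $W\subset(-\infty,\rho_0]$ be a closed interval of length at most one. On $W$ the radius varies by a bounded factor, so in estimates $r$ may denote any of its values.

*Step 1: passages through the layer.* Removing the interiors of the $J_j$ from $W$ leaves $O(r^{-3/2})$ intervals. On each of them $\vartheta-c$ varies by $O(r)$, so it comes near at most one multiple of $\pi$. While the characteristic is in the layer,

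$$r^3\dot s=-(\dot c+g_2)+O(r^3). \tag{3.6}$$

By (3.2), $\dot s$ then has a fixed sign on the interval, and $1/|\dot s|=O(r^{7/2})$. So on each interval the characteristic lies in the layer during at most one subinterval, of length $O(r^{7/2})$. Call this subinterval a *passage*.

The passages have total length $O(r^2)$, and the $J_j$ meeting $W$ have total length $O(r^{5/2})$. Lemma 3.3 gives

$$\int_W|g|=O(r^2),\qquad\int_W|g_2|=O(r^3). \tag{3.7}$$

Summing over consecutive intervals $W$ gives a geometric series and proves $U=O(r_0^2)$.

*Step 2: corners.* By (3.7), $\vartheta$ varies by $O(r^3)$ on $W$. If the characteristic is in the layer somewhere on $J_j\cap W$, then $c_0(r_j)=\vartheta+O(r^3)$ modulo $\pi$. For distinct indices of equal parity, the numbers $c_0(r_j)$ differ by at least a constant times $r^{5/2}$. Hence at most two indices $j$ have this property.

These $J_j$ contribute $O(r^4r^{-7/2})$ to $\int_W|\partial_\theta g|$. With Lemma 3.3(ii), we obtain

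$$\int_{W\setminus\text{passages}}|\partial_\theta g|=O(r^{1/2}). \tag{3.8}$$

Call a passage *complete* if both its ends have $|s|=3$. At these ends $g=O(r^4)$. Every other passage has an end at an endpoint of $W$ or of one of the two intervals $J_j$ just found. Thus at most six passages are incomplete.

*Step 3: cancellation.* On a passage $I$, (3.2) gives $\dot c=\kappa+O(r^3)$ for a constant $\kappa$ with $1/\kappa=O(r^{1/2})$. By Lemma 3.3(iii), the total derivative of $g$ along the characteristic is

$$\dot g=r^3\dot s\,\partial_\theta g+O(r^{-1/2}).$$

Using (3.6) and $\partial_\theta g=O(r^{-7/2})$, we get

$$(\kappa+g_2)\,\partial_\theta g=-\dot g+O(r^{-1/2}). \tag{3.9}$$

The imaginary part of (3.9) reads

$$\partial_\theta g_2=-\frac d{d\rho}\log(1+g_2/\kappa)+O(1).$$

Its integral is $O(r^{3/2})$ over any subinterval of a passage, and $O(r^{7/2})$ over a complete passage. Together with (3.8), this gives $\int_W\partial_\theta g_2=O(r^{1/2})$.

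Let $P=\partial\vartheta/\partial\alpha$, so that $\dot P=-(\partial_\theta g_2)P$ and $P(\rho_0)=1$. The preceding bounds give

$$P=1+O(r_0^{1/2})\ \text{ everywhere},\qquad P=P_I+O(r^{3/2})\ \text{ on }I, \tag{3.10}$$

where $P_I$ is the value of $P$ at one end of $I$.

Now take the real part of (3.9). Since $\partial_\theta g_1=O(r^{-3})$ and $g_2/\kappa=O(r^{3/2})$, (3.10) yields

$$P\,\partial_\theta g_1=-(P_I/\kappa)\,\dot g_1+O(r^{-3/2}).$$

Its integral is $O(r^2)$ over a complete passage and $O(r^{1/2})$ over an incomplete one. There are $O(r^{-3/2})$ passages, at most six of them incomplete. By (3.8),

$$\int_WP\,\partial_\theta g_1=O(r^{1/2}).$$

Differentiating (3.5) in $\alpha$ and summing over consecutive intervals $W$ gives $P\operatorname{Re}U_\theta=O(r_0^{1/2})$. Finally, $\operatorname{Im}U=\alpha-\vartheta$ along the characteristic, so $P\operatorname{Im}U_\theta=1-P$. The lemma follows from (3.10). □

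**Theorem 3.5.** *Let $0<\lambda\le1$ and $0<\varepsilon<\frac12$. There are an open disc $D\subset\mathbb R^2$ centered at $0$ and a Lipschitzian map $F:D\to\mathbb R^2$, with $F(0)=0$, that have the following properties.*

(i) *$F$ is $C^\infty$ on $D\setminus\{0\}$ and weakly $1$-order semismooth at every point. In fact, $\Delta(0,th)=O(e^{-1/t})$ for every unit vector $h$.*

(ii) *Every generalized Jacobian of $F$ is within $\varepsilon$ of $\{\operatorname{diag}(a,1):1/(1+\lambda)\le a\le1\}$. In particular, $F$ is strongly monotone and every point is regular.*

(iii) *For every $x^0\in D\setminus\{0\}$, the iterates (1.1) remain in $D\setminus\{0\}$, and $\|x^{k+1}\|=\lambda\|x^k\|$ for all but at most two $k$.*

(iv) *Every step satisfies $\|F(x^{k+1})\|\le(\lambda+\varepsilon)\|F(x^k)\|$.*

**Proof.** Let $D=\{|x|<r_0\}$, $F(x)=xe^{U(\rho,\theta)}$ and $F(0)=0$. For $x\ne0$ and $v\in\mathbb C$,

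$$F'(x)v=e^U\bigl[v+x\bigl(U_\rho\operatorname{Re}(v/x)+U_\theta\operatorname{Im}(v/x)\bigr)\bigr]. \tag{3.11}$$

Take $v=x-N(x)=x(1-\nu)$. By (3.4), the inner parenthesis equals

$$(1-\operatorname{Re}\nu)(U_\rho-g_2U_\theta)=\nu.$$

This proves (3.1).

By (3.4) and Lemmas 3.3 and 3.4, formula (3.11) also gives

$$F'(x)=I+g_1\Pi_x+O(r_0^{1/2}),$$

where $\Pi_x$ is the orthogonal projection onto $\mathbb Rx$. Off the layer, $g_1=O(r^4)$. In the layer, $\theta\in[r/3,4r]$ modulo $\pi$, so $\Pi_x=\operatorname{diag}(1,0)+O(r)$. For small $r_0$, the bound in (ii) therefore holds on $D\setminus\{0\}$, and $F$ is Lipschitzian on $D$.

The matrices satisfying this bound form a closed convex set, which consequently contains $\partial F(0)$. (If $F'(0)$ exists, it is the limit of the means of $F'$ over small discs.) Strong monotonicity follows from (2.1).

By (3.1), $N$ is the Newton map of $F$, so Lemma 3.2 gives (iii). Since $|F(x)|=|x|(1+O(r_0^2))$, it also gives (iv).

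Finally, a fixed angle belongs to $[r/3,4r]$ modulo $\pi$ for no sufficiently small $r$. Each ray thus avoids the layer near $0$. Off the layer,

$$\Delta(0,x)=|F'(x)N(x)|\le2e^{-1/|x|}.$$

Lemma 2.1 gives (i). □

Kummer's example [6], also presented in [5], is a Lipschitzian function of one variable whose Newton sequences alternate from almost every starting point. It has infinitely many kinks and is not weakly semismooth at the root. For $\lambda=1$, the map in Theorem 3.5 is weakly semismooth, has a single singular point, and has no nonzero starting point from which the iterates converge to the root. All iterates are points of smoothness, so no rule for selecting $V_k$ can help. Pang's B-derivative method [8] produces the same iterates.

The rate in (iii) is essentially the worst that (ii) permits. For any Lipschitzian map, (2.1) bounds the error ratio by $\sup\|I-V^{-1}W\|$, taken over pairs of generalized Jacobians; compare [9, Theorem 3.3] and [4, Proposition 5.1]. Under (ii), this supremum is at most $\lambda+O(\varepsilon)$ as $\varepsilon\to0$. Weak semismoothness therefore does not improve this elementary estimate, even for the best nonzero starting point.

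Nor does the usual safeguard restore superlinear convergence. Suppose a line search accepts the unit step whenever the residual is multiplied by at most a fixed $\sigma\in(0,1)$. If $\lambda+\varepsilon\le\sigma$, then by (iv) it accepts every step.

Products of copies of $F$, with $\lambda=1$, give failure from every nearby nonzero point in each even dimension. Appending an identity coordinate gives failure off one line in each odd dimension $n\ge3$. These products have more than one singular point.

## 4. The set of bad roots

Let $\mathcal W_n$ be the class of locally Lipschitzian maps $F:\mathbb R^n\to\mathbb R^n$ that are regular and weakly semismooth at every point. Call $z$ a *bad root* of $F$ if there are Newton sequences for $F(x)=F(z)$ that start arbitrarily near $z$ and do not converge to $z$. Write $B(F)$ for the set of bad roots. If $F\in\mathcal W_n$ is semismooth everywhere, then $B(F)$ is empty by [9, Theorem 3.2].

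**Theorem 4.1.** *Let $n\ge2$ and $F\in\mathcal W_n$.*

(i) *For every $z$ outside a countable union of Lipschitz hypersurfaces, Newton's method for $F(x)=F(z)$ converges locally and superlinearly to $z$.*

(ii) *The set $B(F)\cap S$ is nowhere dense in $S$.*

**Proof.** If $\partial F(z)$ is a singleton, upper semicontinuity makes $F$ semismooth at $z$. So (i) follows from Theorem 2.3 and [9, Theorem 3.2].

For (ii), let $O\subset S$ be nonempty and open. Shrinking $O$, choose an orthonormal basis $h_1,\ldots,h_n$ with $\langle h_i,z\rangle>0$ for all $z\in O$. Choose $\beta$ such that $\|V^{-1}\|\le\beta$ for all generalized Jacobians at points near $S$. Let $\varepsilon=1/(6\beta\sqrt n)$.

For a fixed $h$, consider the sets

$$\{z\in S: t\mapsto F(z+th)-tv\text{ is }\varepsilon\text{-Lipschitzian on }[0,1/j]\},\qquad v\in\mathbb Q^n,\ j\in\mathbb N.$$

They are closed, and they cover $S$ by weak semismoothness. Apply Baire's theorem successively for $h=\pm h_1,\ldots,\pm h_n$. We obtain a nonempty open set $O'\subset O$, a number $\delta>0$ and matrices $A_\pm$ such that

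$$t\mapsto F(z\pm th_i)\mp tA_\pm h_i$$

is $\varepsilon$-Lipschitzian on $[0,\delta]$ for all $z\in O'$ and all $i$.

Fix $z\in O'$, and let $X_+=\{\|y\|\ge1\}$ and $X_-=\{\|y\|\le1\}$. By transversality, for each $i$, every $y\in X_\pm$ near $z$ has the form $z'\pm th_i$ with $z'\in O'$ and $0\le t<\delta$. Hence $\|F'(y)-A_\pm\|\le\sqrt n\,\varepsilon$ wherever this derivative exists.

Such a point $y$ can be joined to $z$ by an arc of length at most $2\|y-z\|$ that lies, apart from its ends, in the interior of $X_\pm$. Therefore

$$\|F(y)-F(z)-A_\pm(y-z)\|\le2\sqrt n\,\varepsilon\|y-z\|.$$

Combining the two bounds, and taking limits and convex combinations, gives $\Delta(z,y)\le3\sqrt n\,\varepsilon\|y-z\|$ near $z$. Every Newton step near $z$ thus at least halves the error. Hence $O'\cap B(F)=\emptyset$. □

**Theorem 4.2.** *Let $n\ge2$ and $0<\varepsilon<\frac12$. Let $K\subset S$ be compact and nowhere dense in $S$. There is a strongly convex function $f$ on $\mathbb R^n$, of class $C^\infty$ off $K$, whose gradient $F$ is Lipschitzian and has the following properties.*

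(i) *Every generalized Jacobian of $F$ is symmetric, with eigenvalues in $[\frac12-\varepsilon,1+\varepsilon]$.*

(ii) *$F$ is weakly $1$-order semismooth at every point.*

(iii) *$B(F)=K$. For each $z\in K$, Newton's method for $F(x)=F(z)$ has attracting two-cycles arbitrarily near $z$.*

**Proof.** We may assume $K\ne\emptyset$. We add bumps with disjoint supports to $\frac12\|x\|^2$.

*Step 1: one bump.* Choose an even $C^\infty$ function $\Psi$, constant for large $|t|$, with $\Psi(t)=-t^2/2$ for $|t|\le4$ and $-1\le\Psi''\le\varepsilon/2$. Let $\xi:\mathbb R^n\to[0,1]$ be smooth, supported in the unit ball, and equal to one on the ball of radius $\frac12$. For a unit vector $w$, put

$$\psi_w(x)=\xi(x/L)\Psi(\langle w,x\rangle).$$

For a sufficiently large fixed $L\ge8$, we have $-(1+\varepsilon)I\preceq\nabla^2\psi_w\preceq\varepsilon I$.

Given $a\in\mathbb R^n$, $\eta>0$ and $0<\mu<1+\varepsilon$, the corresponding bump is

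$$\frac{\mu}{1+\mu}\,\eta^2\,\psi_w\Bigl(\frac{x-a}{\eta}\Bigr). \tag{4.1}$$

It is supported within $L\eta$ of $a$, and its sum with $\frac12\|x\|^2$ has Hessians as in (i). The gradient of this sum is affine on $\|x-a\|<4\eta$. From any point of that ball, the Newton step for the right-hand side $z$ ends at

$$z+\mu\langle w,z-a\rangle w. \tag{4.2}$$

*Step 2: placing the bumps.* We proceed in stages $j=1,2,\ldots$. Each stage adds finitely many bumps with compact supports in the open unit ball. Let $G_j$ be the open set of points of that ball which lie outside all earlier supports and satisfy

$$j(1-\|x\|)<\operatorname{dist}(x,K)<1/j. \tag{4.3}$$

Call $(a,a')$ *admissible for $z$* if both points are at distance less than $1/j$ from $z$ and

$$(1+\varepsilon)\langle a'-z,z-a\rangle>\max\{\|a-z\|^2,\|a'-z\|^2\}.$$

Every $z\in K$ has an admissible pair in $G_j$. Indeed, since $K$ is nowhere dense, there are two points of $S\setminus K$, arbitrarily near $z$, that are symmetric about the axis $\mathbb Rz$. When near enough they are admissible, and moving them slightly inward puts them in $G_j$.

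Admissibility is an open condition and $K$ is compact. So there is a $d>0$ such that each $z\in K$ has two balls of radius $d$ in $G_j$ for which every pair, with one point from each ball, is admissible for $z$.

Cover $K$ by $O(\eta^{1-n})$ balls of radius $\eta$ with centers $z_i\in K$. For small $\eta$, every ball of radius $d/2$ contains at least a constant times $\eta^{-n}$ points of the lattice $3L\eta\mathbb Z^n$. If $\eta<2^{-j}$ is small enough, we can therefore choose admissible pairs $(a_i,a_i')$ for the $z_i$ that consist of distinct lattice points, with their closed $L\eta$-balls contained in $G_j$. These balls are disjoint.

At $a_i$, place the bump (4.1) with

$$w=\frac{a_i'-z_i}{\|a_i'-z_i\|},\qquad \mu=\frac{\|a_i'-z_i\|^2}{\langle a_i'-z_i,z_i-a_i\rangle}.$$

At $a_i'$, place the bump obtained by exchanging $a_i$ and $a_i'$.

*Step 3: verification.* The sum $f$ of $\frac12\|x\|^2$ and all the bumps converges in $C^1$. The Hessian bounds on the partial sums show that $F$ is Lipschitzian and give (i). By (4.3), the supports are locally finite off $K$. Thus $f$ is $C^\infty$ there, and $B(F)\subset K$. Also, $F(x)=x$ for $\|x\|\ge1$.

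Let $z\in K$ and $h\in S$. If $\langle z,h\rangle\ge0$, then $\|z+th\|>1$ for $t>0$. If $\langle z,h\rangle<0$, there is a $\tau>0$ such that, for small $t>0$,

$$1-\|z+th\|\ge\tau t\ge\tau\operatorname{dist}(z+th,K).$$

By (4.3), these points avoid all supports from stages $j\ge1/\tau$. For small $t$ they also avoid the finitely many other supports. In both cases $F$ is the identity near $z+th$ for small $t>0$, so $\Delta(z,z+th)=0$. This proves (ii).

Finally, let $z\in K$, and at stage $j$ choose $i$ with $\|z-z_i\|\le\eta$. By (4.2), the Newton map sends the whole ball $\|x-a_i\|<4\eta$ to the single point

$$a_i'+(I+\mu ww^{\mathrm T})(z-z_i),$$

which is within $3\eta$ of $a_i'$. The same holds with $a_i$ and $a_i'$ exchanged. This gives an attracting two-cycle within $1/j+4\eta$ of $z$, and proves (iii). □

**Corollary 4.3.** *Let $n\ge2$. A compact set $K\subset S$ equals $B(F)$ for some $F\in\mathcal W_n$ if and only if it is nowhere dense in $S$. For every $F\in\mathcal W_n$, the set $B(F)$ has $\sigma$-finite $(n-1)$-dimensional Hausdorff measure. For some gradients of strongly convex functions in $\mathcal W_n$, this measure is positive.*

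**Proof.** Combine Theorems 4.1 and 4.2, and recall that $S$ has compact nowhere dense subsets of positive surface measure. □

Nowhere dense subsets of convex surfaces play a similar role in the work of Ciesielski and Glatzer [2] on functions that are continuous on every line. The additional task in Theorem 4.2 is to close the Newton cycles for all $z\in K$ at once.

The condition number in Theorem 4.2 tends to $2$ as $\varepsilon\to0$, and this value cannot be lowered. If all generalized Jacobians are symmetric with eigenvalues in $[m,M]$ and $0<M<2m$, then (2.1) bounds every error ratio by $(M-m)/m<1$.

## 5. A shifted version of Newton's method

For a weakly $p$-order semismooth map, Lemma 2.2 supplies an open cone on which the estimate of [9] holds. Theorem 3.5 shows that Newton's iterates can avoid all such cones. We now make the method search for one.

Fix $p\in(0,1]$ and a dense sequence $u_1,u_2,\ldots$ in $\mathbb R^n$. Start with $x^0$ and $j=1$. While $F(x^k)\ne0$, compute

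$$y^k=x^k+\|F(x^k)\|u_j,\qquad \hat x^k=y^k-V_k^{-1}F(y^k),\qquad V_k\in\partial F(y^k). \tag{5.1}$$

Accept the step, setting $x^{k+1}=\hat x^k$, if

$$\|F(\hat x^k)\|\le\min\{\tfrac12,\ j\|F(x^k)\|^p\}\,\|F(x^k)\|. \tag{5.2}$$

Otherwise set $x^{k+1}=x^k$ and increase $j$ by one. An iteration uses one generalized Jacobian, one linear solve and two new function values.

**Theorem 5.1** (local convergence). *Let $x^*$ be a regular root of a locally Lipschitzian map $F$ that is weakly $p$-order semismooth at $x^*$. For every $x^0$ near $x^*$, the method (5.1)–(5.2) is well defined and rejects only finitely many steps. It either terminates at $x^*$ or converges to $x^*$ with Q-order at least $1+p$.*

**Proof.** Choose an open ball $D$ centered at $x^*$ on which $F$ has Lipschitz constant $L$, and such that every matrix in $\operatorname{co}\partial F(D)$ has an inverse of norm at most $\beta$. By (2.1),

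$$\|x-x^*\|\le\beta\|F(x)\|\qquad(x\in D). \tag{5.3}$$

A Newton step from $y\in D$ has error at most $\beta\Delta(x^*,y)\le2\beta L\|y-x^*\|$.

Apply Lemmas 2.1 and 2.2 with $\omega_j(t)=jt^{1+p}$. After shrinking $D$, we obtain a nonempty open cone $C$ and a constant $M$ such that

$$\Delta(x^*,y)\le M\|y-x^*\|^{1+p}\qquad(y\in D\cap(x^*+C)).$$

The points $u$ whose closed $\beta$-ball lies in $C$ form a nonempty open set. Any ball in this set contains $u_j$ for infinitely many $j$. So there is an index $J$ such that $u_J$ is in the set and

$$J\ge L\beta M(\|u_J\|+\beta)^{1+p}.$$

Let $D_\tau=\{x\in D:\|F(x)\|<\tau\}$. Choose $\tau$ so small that $J\tau^p\le\frac12$, and that $y^k$ and $\hat x^k$ lie in $D$ whenever $x^k\in D_\tau$ and $j\le J$. For $x^0\in D_\tau$, the iterates then stay in $D_\tau$ as long as $j\le J$.

If $j=J$, then (5.3) shows that $(y^k-x^*)/\|F(x^k)\|$ is within $\beta$ of $u_J$. Hence $y^k-x^*\in C$, and

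$$\|F(\hat x^k)\|\le L\beta M\|y^k-x^*\|^{1+p}\le J\|F(x^k)\|^{1+p}.$$

The step is accepted. Thus $j$ never exceeds $J$, and at most $J-1$ steps are rejected. Every accepted step at least halves the residual and satisfies

$$\|x^{k+1}-x^*\|\le\beta JL^{1+p}\|x^k-x^*\|^{1+p}.$$

This proves the theorem. □

With $p=1$, this method converges locally and quadratically on the examples of Theorems 3.5 and 4.2. The number of rejected steps and the size of the neighborhood depend on $F$, and we claim no uniform bound for either. Theorem 5.1 makes no assertion under (1.3) without a rate.
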